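# Optimal Supervised Subspace Learning under Output Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank regression needs an output subspace that nearly contains the values of the regression function. We ask how well this subspace can be learned. Under the output source condition of Brogat-Motte et al. (2022), polynomial eigenvalue decay and a fourth-moment condition on the noise, we determine the minimax reconstruction error up to constants, for every sample size and every rank. The error has up to four regimes. It is attained by removing the main output components and then deleting the diagonal of the ridge smoother. Principal component analysis of the ridge predictions can lose a power of the sample size, however the ridge is tuned. In structured prediction, no output source condition is needed to make the cost of the projection negligible.

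## 1 Introduction

Regression with outputs in a Hilbert space $\mathcal Y$ underlies functional prediction and the surrogate approach to structured prediction (Ciliberto et al., 2016). Projecting the predictions onto a small subspace removes noise and makes decoding cheaper. For a regression function $h^*$, the price of an orthogonal projection $P$ is its *reconstruction error*
$$L(P)=\mathbb E_x\|Ph^*(x)-h^*(x)\|^2 .$$

Brogat-Motte et al. (2022) choose $P$ by principal component analysis (PCA) of kernel ridge predictions. They call this step supervised subspace learning, and control it through an *output source condition* with exponent $\beta$. When the signal eigenvalues decay as $j^{-s}$, their bound essentially follows the oracle error $p^{1-s}$ up to a "plateau threshold" at rank $p\approx n^{1/(s+s\beta)}$. To our knowledge, it has not been asked whether this threshold belongs to the problem, to the estimator, or to the proof. We answer with three results.

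First, we propose a spectral estimator of the subspace and prove an oracle inequality for it. The inequality needs only second moments of the noise, and involves no eigengap and no logarithm.

Second, we determine the minimax error. Let the noise eigenvalues decay as $j^{-e}$, and put $b=\min(s\beta,s-1)$. Without a capacity assumption, the error at rank $p\le n$ is of order $q_*^{1-s}$, where
$$q_*=\min\Big\{p,\ (np^{e-1/2})^{\frac1{s+b/2}},\ (np^{e-1})^{\frac1s},\ n^{\frac1b}\Big\}.$$
The oracle rate therefore persists up to a polynomially larger rank than was known. Beyond that rank the error can keep decreasing, because spare dimensions absorb noise.

Third, we prove that in this setting PCA of the ridge predictions misses the optimal threshold whenever $b>1$ and the noise is more diffuse than the signal ($e<s$).

**Outline.** Section 2 defines the problem and the estimator. Section 3 states the upper and lower bounds, and Section 4 applies them to structured prediction. The proofs are in Appendix A.

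## 2 Problem Setting and Proposed Estimator

**Supervised subspace learning.** We observe $n$ independent copies of $(x,y)$, with $y$ in a separable real Hilbert space $\mathcal Y$. Write $h^*(x)=\mathbb E[y|x]$ and $\epsilon=y-h^*(x)$. The input kernel $k$ has a feature map $\phi$ into a separable Hilbert space, with $\|\phi(x)\|\le1$. The goal is an orthogonal projection $\hat P$ of rank at most $p$ with small $L(\hat P)$.

| Notation | Meaning |
|---|---|
| $C,\ M,\ E$ | $\mathbb E[\phi(x)\otimes\phi(x)]$, $\mathbb E[h^*(x)\otimes h^*(x)]$, $\mathbb E[\epsilon\otimes\epsilon]$ |
| $\mu_j,\ \mathrm{sv}_j$ | $j$-th largest eigenvalue, singular value |
| $T_p$ | oracle error $\sum_{j>p}\mu_j(M)$, the minimum of $L$ at rank $p$ |
| $\mathcal N(\lambda)$ | effective dimension $\operatorname{Tr}(C(C+\lambda I)^{-1})$ |
| $P^\perp$ | $I-P$ |

**The plug-in estimator.** Let $\hat h_{\lambda_1}$ be the kernel ridge estimator. The projection $\hat P^{\rm plug}_{\lambda_1}$ of Brogat-Motte et al. keeps the $p$ leading eigenvectors of $M_n=\frac1n\sum_i\hat h_{\lambda_1}(x_i)\otimes\hat h_{\lambda_1}(x_i)$.

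**Related works in subspace learning.** Rudi et al. (2013) analyse the unsupervised problem and its plateau. Brogat-Motte et al. (2020) mix supervised and unsupervised criteria. El Ahmad et al. (2024) bound the reconstruction error of output sketches, which target $y$ rather than $h^*(x)$. The optimal rates of Li et al. (2024) and Meunier et al. (2024) concern $h^*$ itself. Finite-dimensional response subspaces are estimated by Yoo and Cook (2008) and Zhou et al. (2022). Exchanging $x$ and $y$ gives sliced inverse regression, whose optimality in finite-rank models is studied by Lin et al. (2021).

Cai and Zhang (2018) show that one singular subspace of a low-rank matrix in white noise can be much easier to estimate than the other. Our Gaussian lower bound adapts their mixture argument. In our problem the rank is infinite, the design is random, and the noise covariance is unknown and anisotropic.

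**Proposed estimator.** Let $K=(k(x_i,x_j))_{i,j}$ and $W=K(K+n\lambda I)^{-1}$. Define
$$\hat M_\lambda=\frac1n\sum_{i\ne j}W_{ij}\,y_i\otimes y_j .$$
Let $\hat P_{\lambda,p}$ project onto the eigenvectors of the $p$ nonzero eigenvalues of $\hat M_\lambda$ that are largest in absolute value, or onto all of them if there are fewer.

The *two-step estimator* uses two disjoint subsamples of size $\lfloor n/2\rfloor$, and $m=\lfloor\min(p,n)/2\rfloor$.

1. On the first subsample, compute the projection $\Pi$ onto the $m$ leading uncentered principal components of the outputs.
2. On the second, compute $\hat P_{\lambda,m}$ from the pairs $(x_i,\Pi^\perp y_i)$. Return $\Pi+\hat P_{\lambda,m}$.

Both steps use only Gram matrices and cost $O(n^3)$.

**Remark 1.** Diagonal deletion is a classical way to remove the bias of a quadratic statistic. It appears in jackknife instrumental variables (Angrist et al., 1999) and in spectral methods for unbalanced matrices (Florescu and Perkins, 2016; Cai et al., 2021).

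## 3 Theoretical Analysis

### 3.1 Assumptions

Fix $A\ge1$. Constants in $\lesssim$ and $\asymp$ depend only on $A$ and on the exponents below.

**Assumption 1 (attainable case and capacity).** $h^*=H\phi$ with $\|H\|_{\rm HS}^2\le A$, and $\operatorname{Tr}(C^r)\le A$ for some $r\in(0,1]$.

The capacity bound always holds with $r=1$.

**Assumption 2 (output source condition).** $HH^*\preceq AM^{1-\beta}$ for some $\beta\in(0,1]$.

For $\beta=1$ this follows from Assumption 1. For smaller $\beta$, output directions with little signal must also have small kernel norm.

**Assumption 3 (polynomial decay).** $\mu_j(M)\le Aj^{-s}$ and $\mu_j(E)\le Aj^{-e}$, where $1<e\le s$. The exponent $b=\min(s\beta,s-1)$ satisfies $br\ge1$.

The last requirement is automatic when $s$ is the true decay rate: if $\mu_j(M)\asymp j^{-s}$, then Assumptions 1 and 2 force $br>1$ (Lemma 5). As in the subspace lemma of Brogat-Motte et al., no alignment between $M$ and $E$ is assumed.

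**Assumption 4 (noise).** $\epsilon$ is independent of $x$, and one of the following holds:

- (a) $\mathbb E\langle v,\epsilon\rangle^4\le3A\langle v,Ev\rangle^2$ for all $v$;
- (b) $\|\epsilon\|\le A$ almost surely.

Case (a) includes all Gaussian noise. Case (b) is the noise model of Brogat-Motte et al.

### 3.2 Main Results

The first result allows arbitrary spectra, and noise that depends on the input.

**Theorem 1 (Learning bound).** Let Assumptions 1 and 2 hold. Suppose that $\mathbb E[\|\epsilon\|^2|x]\le\sigma^2$ and $\mathbb E[\epsilon\otimes\epsilon|x]\preceq\omega I$, and put $\sigma_q^2=\min(\sigma^2,q\omega)$. For every $\lambda\ge1/n$ and every integer $1\le q\le p/8$,
$$\mathbb E L(\hat P_{\lambda,p})\lesssim T_q+\min(\lambda,q\lambda^{1/\beta})+\frac{q\sigma^2}n+\frac{\sigma\sqrt{q\,\mathcal N(\lambda)}}n\Big(\sigma_q+\sigma\sqrt{q/p}\Big).$$

The effective dimension enters through its square root, whereas the variance of ridge regression is linear in it.

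*Sketch of the proof.* We test $\hat M_\lambda$ against the top $q$ eigenvectors of $M$. The signal part dominates half of its empirical covariance, up to a ridge bias. The pure noise part is a sum of orthogonal terms because the diagonal has been deleted, and this gives the square root. An eigenvalue-counting lemma passes from the empirical covariance to $M$ without a logarithm.

Now let $\mathcal L^*(n,p)=\inf_{\hat P}\sup\mathbb EL(\hat P)$. The infimum is over all estimators of rank at most $p$. The supremum is over distributions satisfying Assumptions 1–3 and a fixed case of Assumption 4. Here $\mathcal Y=\ell^2$, and the inputs lie in the unit ball of $\ell^2$ with the linear kernel. Every kernel problem embeds in this one through $\phi$.

**Theorem 2 (Minimax reconstruction error).** Put $\bar p=\min(p,n)$ and
$$q_*(n,p)=\min\Big\{\bar p,\ (n\bar p^{\,e-1/2})^{\frac1{s+br/2}},\ (n\bar p^{\,e-1})^{\frac1s},\ n^{\frac1b}\Big\}.\tag{1}$$
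In case (a), for all $n,p\ge1$,
$$\mathcal L^*(n,p)\asymp q_*(n,p)^{1-s}.$$
In case (b), the same holds when $\log n\le p^e\le n/\log n$, and the upper bound also holds for smaller $p$. The two-step estimator attains the rate with a suitable $\lambda\asymp q_*^{-b}$.

One can read $q_*$ as the number of signal components that can be recovered. The four terms in (1) correspond to four obstacles:

1. the rank budget;
2. a signal spread over many input directions;
3. a signal hidden among many noisy output directions;
4. a signal carried by inputs too rare to be observed.

**Remark 2.** Some restriction on $p$ is needed in case (b). Take a constant input and $y=\xi u$, where $u$ is an unknown unit vector and $\xi$ is Bernoulli with mean $1/(2n)$. All outputs vanish with probability at least $1/2$. Hence $\mathcal L^*(n,p)\gtrsim n^{-2}$ at every rank, which can exceed $q_*^{1-s}$. We do not determine the rate in case (b) outside the stated range.

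### 3.3 Thresholds for Polynomial Eigenvalue Decay Rates

**Corollary 1 (Threshold and plateau).** In case (a), $\mathcal L^*(n,p)\lesssim p^{1-s}$ if and only if $p\lesssim n^{a_*}$, where
$$\frac1{a_*}=\max\Big\{b,\ s-e+\frac{br+1}2\Big\}.$$
Moreover, $\inf_p\mathcal L^*(n,p)\asymp n^{-(s-1)\min(1/b,\,e/s)}$.

*Proof.* Compare each term of (1) with $p$. The third term requires $p^{s-e+1}\lesssim n$, which follows from the requirement of the second because $br\ge1$. For the last claim take $\bar p=n$, and note that $(e+\frac12)/(s+\frac{br}2)$ lies between $e/s$ and $1/(br)$. ∎

When $a_*<1/b$, the error at the threshold is polynomially larger than at the plateau. When $br>1$ and $e\le(s+1)/2$, we have $a_*<1/e$, so the same threshold holds for bounded noise.

**Theorem 3 (Limit of the plug-in estimator).** Suppose that $br>1$ and $s-e+br>b$, so that $a_0=1/(s-e+br)$ is smaller than $a_*$. Let $a\in(a_0,a_*]$ and $p=\lfloor n^a\rfloor$. There is $\eta>0$ such that, for all large $n$ and in either noise case, some distribution satisfying Assumptions 1–4 has
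$$\mathbb P\Big(\inf_{\lambda_1>0}L(\hat P^{\rm plug}_{\lambda_1})\ge n^\eta\,p^{1-s}\Big)\ge\frac12 .$$

For $r=1$ and $b>1$, the hypothesis reduces to $e<s$. This is the setting of diffuse noise and concentrated signal for which the plug-in estimator was designed.

**Comparison with the earlier bound.** Take $r=1$, $s=4$, $\beta=3/4$ and $e=2$.

| | Largest rank with the oracle rate |
|---|---|
| Guarantee of Brogat-Motte et al. | $n^{1/7}$ |
| Plug-in estimator, any tuning | at most $n^{1/5+o(1)}$ |
| Two-step estimator (optimal) | $n^{1/4}$ |

The earlier bound stops at an error of $n^{-3/7+o(1)}$. The minimax error is $n^{-3/4}$ at $p=n^{1/4}$. In case (a) it then decreases as $n^{-6/11}p^{-9/11}$, and reaches its plateau $n^{-1}$ at $p=n^{5/9}$.

**Take-home message.** Locating the values of $h^*$ is a quadratic estimation problem. It can be solved well below the noise level of the ridge predictions, provided that their squared noise is removed.

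## 4 Application to Structured Prediction

Let $y=\psi(z)$ embed an output $z$ from a finite set, with $\|\psi(z)\|\le1$. The noise then depends on $x$, but $\mathbb E[\|\epsilon\|^2|x]\le1$.

**Corollary 2 (No output source condition).** Let Assumption 1 hold with $r=1$, and suppose that $\mathbb E[\|\epsilon\|^2|x]\le1$. For $1\le q\le\sqrt n$ and $\lambda=(q/n^2)^{1/3}$,
$$\mathbb EL(\hat P_{\lambda,8q})\lesssim T_q+q^{1/3}n^{-2/3}.$$
Over regression problems satisfying these two conditions and $T_q=0$, no estimator of rank $8q$ has a worst-case error of smaller order.

Let $\hat h$ be any regression estimator and $\hat P=\hat P_{\lambda,8q}$. Decode by $\hat f(x)=\arg\min_z\|\hat P\hat h(x)-\psi(z)\|$, and let $R(f)=\mathbb E\|\psi(f(x))-\psi(z)\|^2$. The comparison inequality of Ciliberto et al. (2016), followed by Pythagoras' theorem, gives
$$R(\hat f)-\inf R\le4\big(\mathbb E_x\|\hat P\hat h-h^*\|^2\big)^{1/2}\le4\big(\mathbb E_x\|\hat h-h^*\|^2+L(\hat P)\big)^{1/2}.$$

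Suppose that $\mu_j(M)\lesssim j^{-s}$ with $s>2$. Any $q$ with $n^{1/(2s-2)}\ll q\ll\sqrt n$ gives $\mathbb EL(\hat P)=o(n^{-1/2})$, which is negligible next to the standard regression bound $n^{-1/2}$. Brogat-Motte et al. require $\beta<1-4/s$ for this conclusion. Here it holds with no condition on $\beta$.

## 5 Conclusion

We have determined the minimax error of supervised subspace learning under output regularity assumptions, together with its threshold and its plateau. The earlier threshold is not intrinsic to the problem. Reaching the optimal one requires a different estimator, whose training cost is of the same order.

## A Proofs of the Learning Bounds

Appendix A.2 proves Theorem 1. Appendices A.3 and A.4 prove Theorem 2 and Corollary 2. Appendix A.5 proves Theorem 3, and Appendix A.6 justifies the condition $br\ge1$.

### A.1 Notations and Standard Results

Unmarked norms of operators are Hilbert–Schmidt norms, and $\|\cdot\|_\infty$ is the operator norm. Since $z^{1-\beta}u^\beta\le z+u$, Assumption 2 implies
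$$HH^*\preceq Au^{-\beta}(M+uI)\qquad\text{for all }u>0.\tag{2}$$
The upper bounds use Assumption 2 only through (2). Note that (2) is preserved when $y$ is replaced by a fixed orthogonal projection of $y$.

We use the following known results.

- **(R1)** For a fixed symmetric matrix $D$ and independent bounded symmetric random matrices $X_i$, $\mathbb E\operatorname{Tr}\exp(D+\sum X_i)\le\operatorname{Tr}\exp(D+\sum\log\mathbb E\exp X_i)$ (Tropp, 2012, Corollary 3.3, iterated).
- **(R2)** Let $\|y\|\le1$, let $V=\mathbb E[y\otimes y]$, and let $V_n$ be its empirical version. If $n>3$ and $t\ge18\log n/n$, then $V+tI\preceq2(V_n+tI)$ with probability at least $1-1/n$ (Rudi et al., 2013, Lemma 3.6; the case $t>\|V\|_\infty$ is trivial).
- **(R3)** For $q\le N$, the singular values of a standard Gaussian $N\times q$ matrix lie within $\sqrt q+u$ of $\sqrt N$ with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek, 2001).
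- **(R4)** For any event $S$, $\mathbb P(S)\log(1/\mathbb Q(S))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$ (data processing).

### A.2 The Diagonal-Deleted Estimator

Let $Y,F,\Xi:\mathbb R^n\to\mathcal Y$ have columns $y_i/\sqrt n$, $h^*(x_i)/\sqrt n$ and $\epsilon_i/\sqrt n$. With $W_0=W-\operatorname{diag}W$, we have $\hat M_\lambda=YW_0Y^*$. Let $P$ project onto the top $q$ eigenvectors of $M$, and put
$$F_1=PF,\qquad F_2=P^\perp F,\qquad M_1=PMP,\qquad B=PHH^*P .$$

**Lemma 1 (Unobserved signal).** The quantity $D=\operatorname{Tr}(M_1-2F_1F_1^*)_+$ satisfies $\mathbb ED\lesssim\min(n^{-1},qn^{-1/\beta})$.

*Proof.* Work on the range of $PH$. It has dimension at most $q$ and contains the ranges of $M_1$ and $F_1$, and $B$ is invertible on it. The vectors $w_i=B^{-1/2}PH\phi(x_i)$ have norm at most one and second moment $\Sigma=B^{-1/2}M_1B^{-1/2}$.

Let $\nu(t)$ count the eigenvalues of $M_1-2F_1F_1^*$ above $t$, so that $D=\int_0^\infty\nu(t)\,dt$. By Sylvester's law of inertia, $\nu(t)$ is the number of positive eigenvalues of
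$$\frac n2(\Sigma-tB^{-1})-\sum_iw_i\otimes w_i .$$
This number is at most the trace of the exponential of that matrix. Since $\exp(-z)\le1-\frac58z$ on $[0,1]$, we have $\log\mathbb E\exp(-w_i\otimes w_i)\preceq-\frac58\Sigma$. Hence (R1) gives
$$\mathbb E\nu(t)\le\operatorname{Tr}\exp\Big(-\frac n8(\Sigma+tB^{-1})\Big).$$
Dropping $\Sigma$ and integrating yields $\mathbb ED\le8\operatorname{Tr}(B)/n\le8A/n$.

Alternatively, (2) gives $\Sigma+tB^{-1}\succeq(t^\beta/A)I$. Thus $\mathbb ED\le q\int_0^\infty\exp(-nt^\beta/(8A))\,dt\lesssim qn^{-1/\beta}$. ∎

**Lemma 2 (The smoother).** If $\lambda\ge1/n$, then
$$\|W_0\|_\infty\le1,\qquad\mathbb E\|W_0\|^2\le\mathcal N(\lambda),\qquad F_1W_0F_1^*\succeq\tfrac12F_1F_1^*-\lambda B .$$

*Proof.* We have $0\preceq W\preceq I$, and Jensen's inequality gives $W_{ii}\le K_{ii}/(K_{ii}+n\lambda)\le\frac12$. This proves the first claim.

Let $C_n$ be the empirical version of $C$. Then $\|W_0\|^2\le\operatorname{Tr}W=\operatorname{Tr}(C_n(C_n+\lambda I)^{-1})$, which is concave in $C_n$. This proves the second claim.

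For the third, use $W_0\succeq\frac12I-(I-W)$ and $F_1(I-W)F_1^*=\lambda PHC_n(C_n+\lambda I)^{-1}H^*P\preceq\lambda B$. ∎

**Proof of Theorem 1.** Put $Q=I-\hat P_{\lambda,p}$, $X=\operatorname{Tr}(QM_1)$ and $X_n=\|QF_1\|^2$. Then
$$L(\hat P_{\lambda,p})\le X+T_q,\qquad X\le2X_n+D.\tag{3}$$

*1. Bound the noise terms.* Let $J$ project $\mathbb R^n$ onto the range of $F_1^*$, which has dimension at most $q$. Put $\Gamma=F_2W_0\Xi^*$ and $U=\Xi W_0\Xi^*$.

Given the inputs, the $\epsilon_i$ are independent and centered. Hence $\mathbb E\|\Xi Z\|^2\le\sigma^2\mathbb E\|Z\|^2/n$ for any operator $Z$ that depends only on the inputs. Since $\mathbb E\|F_2\|^2=T_q$,
$$\mathbb E\|\Xi W_0J\|^2\le\frac{q\sigma^2}n,\qquad\mathbb E\|\Gamma\|^2\le\frac{\sigma^2T_q}n.\tag{4}$$
Next,
$$UP=\frac1n\sum_{i<j}W_{ij}(\epsilon_i\otimes P\epsilon_j+\epsilon_j\otimes P\epsilon_i).$$
Given the inputs, the brackets are orthogonal in $L^2$, and each has second moment at most $4\sigma^2\sigma_q^2$. The same argument applies without $P$. Therefore
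$$\mathbb E\|UP\|^2\le\frac{2\sigma^2\sigma_q^2\,\mathcal N(\lambda)}{n^2},\qquad\mathbb E\|U\|^2\le\frac{2\sigma^4\,\mathcal N(\lambda)}{n^2}.\tag{5}$$

*2. Bound $\operatorname{Tr}(Q\hat M_\lambda P)$ from above.* By the definition of $Q$, this trace is at most $q\,\mathrm{sv}_{p+1}(\hat M_\lambda)$. The operator $\hat M_\lambda$ differs from $F_2W_0F_2^*+(\Gamma+\Gamma^*)+U$ by an operator of rank at most $2q$. Weyl's inequalities give
$$\mathrm{sv}_{p+1}(\hat M_\lambda)\le\mathrm{sv}_{q+1}(F_2W_0F_2^*)+\mathrm{sv}_{q+1}(\Gamma+\Gamma^*)+\mathrm{sv}_{p-4q+1}(U).$$
Bound the first term with the trace norm and the other two with the Hilbert–Schmidt norm. Since $p-4q\ge p/2$,
$$\operatorname{Tr}(Q\hat M_\lambda P)\le\|F_2\|^2+2\sqrt q\,\|\Gamma\|+q\sqrt{2/p}\,\|U\|.\tag{6}$$

*3. Bound the same trace from below.* Expand
$$\hat M_\lambda P=F_1W_0F_1^*+(F_2+\Xi)W_0F_1^*+F_1W_0\Xi^*P+\Gamma P+UP .$$
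Put $\gamma=\|F_2\|+2\|\Xi W_0J\|$. By Lemma 2, the identity $F_1=F_1J$ and the Cauchy–Schwarz inequality,
$$\operatorname{Tr}(Q\hat M_\lambda P)\ge\tfrac12X_n-\lambda\operatorname{Tr}(QB)-\gamma\sqrt{X_n}-\sqrt q\,(\|\Gamma\|+\|UP\|).\tag{7}$$

*Conclusion.* Combine (3), (6) and (7), using $\gamma\sqrt{X_n}\le X_n/4+\gamma^2$. We obtain
$$X\le8\lambda\operatorname{Tr}(QB)+8\Delta+D,$$
where
$$\Delta=\gamma^2+\|F_2\|^2+3\sqrt q\,\|\Gamma\|+\sqrt q\,\|UP\|+q\sqrt{2/p}\,\|U\| .$$
The term $8\lambda\operatorname{Tr}(QB)$ is at most $8A\lambda$. By (2) with $u=(16A\lambda)^{1/\beta}$, it is also at most $(X+qu)/2$. Thus $X\lesssim\min(\lambda,q\lambda^{1/\beta})+\Delta+D$.

Take expectations, and apply (4), (5) and Lemma 1. The theorem follows from $\lambda\ge1/n$ and $\sqrt{q\sigma^2T_q/n}\le T_q+q\sigma^2/n$. ∎

### A.3 The Two-Step Estimator

We first show that the PCA step leaves little noise in any single direction.

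**Lemma 3 (Residual noise).** Let Assumptions 1, 3 and 4 hold, and let $1\le m\le n$. In case (b), suppose also that $m^e\le3n/\log n$. If $\Pi$ projects onto the top $m$ eigenvectors of $V_n=\frac1n\sum y_i\otimes y_i$, then $\mathbb E\|\Pi^\perp E\Pi^\perp\|_\infty\lesssim m^{-e}$.

*Proof.* The claim is trivial for bounded $n$, and its left side decreases with $m$. We may therefore assume that $n$ is large and that $m/n$ is below a small constant.

Put $\tau=m^{-e}$ and $V=M+E$, so that $\mu_j(V)\lesssim j^{-e}$. The tail sum of eigenvalues is concave in the operator, so
$$\frac m2\,\mathbb E\mu_{m+1}(V_n)\le\mathbb E\sum_{j>m/2}\mu_j(V_n)\le\sum_{j>m/2}\mu_j(V)\lesssim m\tau .$$
It suffices to show that, for some constant $c_1$,
$$E\preceq c_1(V_n+\tau I)\quad\text{with probability }1-O(\tau).\tag{8}$$
In case (b), this follows from (R2) applied to $y/(2A)$.

In case (a) we use the small-ball method (Koltchinskii and Mendelson, 2015). Let $R$ project onto the top $m$ eigenvectors of $V$.

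*Leading components.* For every $w$,
$$\mathbb E[\langle w,y\rangle^4|x]\le24A\,\mathbb E[\langle w,y\rangle^2|x]^2,\qquad\mathbb E[\langle w,y\rangle^2|x]\ge\|E^{1/2}w\|^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(|\langle w,y\rangle|\ge\frac12\|E^{1/2}w\|)\ge\theta$, where $\theta=3/(128A)$.

For $w$ in the range of $R$, these events are unions of two half-spaces in dimension $m$. They form a class of VC dimension $O(m)$, so their expected uniform empirical deviation is $O(\sqrt{m/n})$. By the bounded differences inequality, with probability at least $1-\exp(-cn)$, each of them occurs for at least $\theta n/2$ indices.

*Remaining components.* For $\kappa>0$, let
$$G=\sup_{\|v\|\le1}\frac1n\sum_i\min\Big\{1,\frac{|\langle v,R^\perp y_i\rangle|}{\kappa\sqrt\tau}\Big\}.$$
Symmetrization and contraction give
$$\mathbb EG\le\frac{\sqrt{\mu_{m+1}(V)}+2\sqrt{\operatorname{Tr}(R^\perp V)/n}}{\kappa\sqrt\tau}\lesssim\frac1\kappa .$$
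Fix a constant $\kappa$ such that $\mathbb EG\le\theta/8$. By bounded differences, $G\le\theta/4$ with probability at least $1-\exp(-cn)$.

*Conclusion.* On both events, every unit vector $v$ has at least $\theta n/4$ indices with $|\langle v,y_i\rangle|\ge\frac12\|E^{1/2}Rv\|-\kappa\sqrt\tau$. Hence $\|E^{1/2}Rv\|^2\lesssim\langle v,V_nv\rangle+\tau$. Also $\|E^{1/2}R^\perp v\|^2\le\mu_{m+1}(V)\lesssim\tau$. Since $\exp(-cn)\lesssim\tau$, this proves (8). ∎

**Proof of the upper bound in Theorem 2.** Since $L\le A$, we may assume that $q_*(n,p)$ exceeds a large constant. Put $n'=\lfloor n/2\rfloor$, $q=\lfloor q_*(n',m)/8\rfloor$ and $\lambda=q^{-b}$. Then $q\asymp q_*(n,p)$, $q\le m/8$ and $\lambda\ge1/n'$. Moreover,
$$\min(\lambda,q\lambda^{1/\beta})\le q^{1-s},\qquad\mathcal N(\lambda)\le A\lambda^{-r}=Aq^{br}.$$

Condition on $\Pi$. The problem $(x,\Pi^\perp y)$ satisfies Assumption 1 and (2), and its oracle error is at most $T_q\lesssim q^{1-s}$. The reconstruction error of $\hat P_{\lambda,m}$ in this problem equals $L(\Pi+\hat P_{\lambda,m})$.

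Put $\omega=\|\Pi^\perp E\Pi^\perp\|_\infty+m^{-e}$. The residual noise covariance has trace at most $m\omega+\sum_{j>m}\mu_j(E)\lesssim m\omega$. Theorem 1 bounds the conditional risk by a constant times
$$q^{1-s}+\frac{q\,\omega}{n'}\Big(m+\sqrt{mq^{br}}\Big).$$
Lemma 3 gives $\mathbb E\omega\lesssim m^{-e}$. By (1), $q^s\le n'm^{e-1}$ and $q^{s+br/2}\le n'm^{e-1/2}$. The risk is therefore $O(q^{1-s})$. ∎

### A.4 Lower Bounds

Let $(\delta_j)$ be the canonical basis of $\ell^2$. In all our examples, $C$ is $\lambda$ times a projection, and
$$HH^*=M/\lambda,\qquad\operatorname{rank}M\le q,\qquad\|M\|_\infty\le9t.\tag{9}$$

**Admissibility.** Suppose that (9) holds with $\operatorname{Tr}(C^r)\le1$, $\lambda\gtrsim q^{-b}$ and $t=cq^{-s}$, for a small constant $c$. Then:

- $\|H\|^2\le9qt/\lambda\le1$, because $b\le s-1$;
- $\|M\|_\infty^\beta\le\lambda$, because $b\le s\beta$, and so $HH^*\preceq M^{1-\beta}$;
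- $\mu_j(M)\le j^{-s}$ for all $j$.

Thus all the conditions on the signal hold.

**Lemma 4 (Signal hidden in noise).** Let $q\le p$, $d=200p$, $N\ge200q$ and $0<\lambda\le1/N$. Suppose that
$$0<t\le\frac{\varsigma^2}{50n}\max\Big\{d,\sqrt{d\min(N,n)}\Big\}.\tag{10}$$
For every estimator of rank at most $p$, there is a problem satisfying (9), with $C=\lambda I_N$ and independent Gaussian noise of covariance $\varsigma^2I_d$, on which $L(\hat P)\ge qt/16$ with probability at least $1/2$.

*Proof.* Let $x=\sqrt{N\lambda}\,\delta_\ell$, with $\ell$ uniform on $\{1,\dots,N\}$. Draw $H=\sqrt{t/(N\lambda)}\,\Theta G$, where $\Theta\in\mathbb R^{d\times q}$ and $G\in\mathbb R^{q\times N}$ have independent centered Gaussian entries, of variances $1/d$ and $1$ respectively. Then $M=(t/N)\Theta GG^*\Theta^*$.

Let $\mathcal G$ be the event that $\|\Theta\|_\infty\le2$ and that the singular values of $G$ lie in $[\frac12\sqrt N,\frac32\sqrt N]$. By (R3), it has probability at least $0.99$. On $\mathcal G$, (9) holds and $L(\hat P)\ge\frac t4\|\hat P^\perp\Theta\|^2$.

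Let $\mathbb P$ be the joint law of $\Theta$ and the sample, with $G$ integrated out. Let $\mathbb Q$ be the corresponding law when the outputs are pure noise.

*Bound the divergence.* Let $n_\ell$ count the occurrences of input $\ell$. Given $\Theta$ and the inputs, the groups of outputs indexed by $\ell$ are independent centered Gaussian vectors. Under $\mathbb P$, the covariance of group $\ell$ has eigenvalues $\varsigma^2(1+z_{\ell j})$, where $z_{\ell j}=n_\ell t\mu_j(\Theta^*\Theta)/\varsigma^2$ for $j\le q$. Its other eigenvalues equal $\varsigma^2$. Thus
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\,\mathbb E\sum_{\ell,j}\big(z_{\ell j}-\log(1+z_{\ell j})\big).$$
We have $\mathbb E\operatorname{Tr}(\Theta^*\Theta)=q$, $\mathbb E\operatorname{Tr}[(\Theta^*\Theta)^2]=q(d+q+1)/d\le2q$, and $\mathbb E\sum_\ell n_\ell^2\le n+n^2/N$. Using $z-\log(1+z)\le\min(z,z^2/2)$ and (10),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\min\Big\{\frac{qnt}{2\varsigma^2},\ \frac{qn^2t^2}{\varsigma^4\min(N,n)}\Big\}\le\frac{qd}{100}.$$

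*Bound the probability of success.* Let $S=\{\|\hat P^\perp\Theta\|^2\le q/4\}$. Under $\mathbb Q$, $\hat P$ is independent of $\Theta$, and its kernel contains a subspace of $\mathbb R^d$ of dimension $d/2$. The chi-squared lower tail bound gives
$$\mathbb Q(S)\le\Pr(\chi^2_{qd/2}\le qd/4)\le\exp(-qd/32).$$
By (R4) and $qd\ge200$, we get $\mathbb P(S)\le0.44$. So $\mathcal G\setminus S$ has probability greater than $1/2$, and some $(\Theta,G)\in\mathcal G$ has the required property. ∎

**Proof of the lower bound in Theorem 2.** First let $p\le n$. We distinguish cases according to which term attains the minimum in (1).

*Second or third term.* Take
$$q=\lceil q_*\rceil,\quad N=200\lceil q^{br}\rceil,\quad\lambda=N^{-1/r},\quad t=cq^{-s},\quad\varsigma^2=d^{-e}/4,$$
with $d=200p$. Then $q\le p$, $N\ge200q$ and $\min(N,n)\ge q_*^{br}$. The third term gives $t\le cp^{1-e}/n$, and the second gives $t\le cp^{1/2-e}q_*^{br/2}/n$. In either case (10) holds for small $c$. Lemma 4 then provides an admissible problem with risk $\gtrsim q^{1-s}$.

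For noise case (b), condition the noise on $\|\epsilon\|\le1$. It stays centered and isotropic, and its covariance decreases. Gaussian concentration gives $\Pr(\|\epsilon\|>1)\le\exp(-d^e/2)$. When $p^e\ge\log n$, the law of the sample thus changes by at most $n\exp(-d^e/2)\le1/4$ in total variation, and the bound persists.

*Fourth term.* Take $q=\lceil n^{1/b}\rceil$, $\lambda=q^{-b}/2$, $t=cq^{-s}$ and $\epsilon=0$. Let $x=\delta_j$ with probability $\lambda$ for each $j\le q$, and $x=0$ otherwise. Put $H=\sqrt{t/\lambda}\sum_{j\le q}u_j\otimes\delta_j$, where the $u_j$ are drawn independently and uniformly from disjoint sets of $2p$ basis vectors. Since $q\lambda^r\le1$, these problems are admissible.

Input $\delta_j$ is absent from the sample with probability at least $1-n\lambda\ge1/2$. Given its absence, $u_j$ is independent of the sample, so $\|\hat Pu_j\|^2$ has conditional mean at most $1/2$. The average risk is therefore at least $qt/4$.

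*First term.* Use the last construction with $q=2p$. Every projection of rank at most $p$ has error at least $T_p=pt\gtrsim p^{1-s}$.

*Ranks $p>n$.* The projection $\hat S$ onto the span of the observed outputs has rank at most $n$. By the cases above, some problem with outputs in a finite-dimensional space has $\mathbb EL(\hat S)\gtrsim q_*(n,n)^{1-s}$. Enlarge this space to dimension at least $n+2p$, and rotate the outputs by a Haar-distributed orthogonal matrix $O$. Rotation preserves the assumptions.

Condition on the original sample, the rotated sample and a test input $x$. Then $Oh^*(x)$ is a fixed vector plus a vector $\zeta$ that is uniform on a sphere of radius $\|\hat S^\perp h^*(x)\|$, in a space of dimension at least $2p$. Since $\zeta$ is centered, any estimator of rank at most $p$ satisfies, conditionally,
$$\mathbb E\|\hat P^\perp Oh^*(x)\|^2\ge\mathbb E\|\hat P^\perp\zeta\|^2\ge\tfrac12\|\hat S^\perp h^*(x)\|^2 .$$
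Its average risk is thus at least $\frac12\mathbb EL(\hat S)$. ∎

**Proof of Corollary 2.** For the upper bound, apply Theorem 1 with $\beta=\sigma=\omega=1$. Use $\mathcal N(\lambda)\le1/\lambda$ and $q/n\le\lambda$.

For the lower bound, apply Lemma 4 with $p=8q$, $\varsigma^2=1/d$, $N=200\lceil(n^2/q)^{1/3}\rceil$, $C=I_N/N$ and $t=c/(qN)$. For small $c$, (10) holds and $\|H\|^2\le9qtN\le1$. The resulting error is of order $qt\asymp q^{1/3}n^{-2/3}$. ∎

### A.5 The Plug-in Estimator

**Proof of Theorem 3.** Choose $a'<a$ so close to $a$ that
$$a'br>a,\qquad a'(s+br)>1+ae .$$
This is possible because $br>1$ and $a>a_0$. Also $a'br<1$, because $a\le1/b$. Put
$$q=\lceil n^{a'}\rceil,\quad N=\lceil q^{br}\rceil,\quad\lambda=N^{-1/r},\quad t=cq^{-s},\quad\varsigma^2=p^{-e}/4 .$$
Use the inputs of Lemma 4. Let $P$ project onto the first $q$ coordinates, and put $H=\sqrt{t/\lambda}\,P$, so that $M=tP$. Add independent Gaussian noise of variance $\varsigma^2$ on each of $p$ other coordinates. This problem is admissible.

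Let $\pi_\ell$ be the empirical frequency of input $\ell$, and $\bar y_\ell$ the corresponding mean output. Then
$$M_n=\sum_\ell w_\ell\,\pi_\ell\,\bar y_\ell\otimes\bar y_\ell,\qquad w_\ell=\Big(\frac{\pi_\ell N\lambda}{\pi_\ell N\lambda+\lambda_1}\Big)^2 .$$
Consider two events, neither of which depends on $\lambda_1$.

- All $\pi_\ell$ lie in $[1/(2N),2/N]$. By Chernoff's bound this has probability tending to one, since $N\log N=o(n)$.
- The noise part of $\sqrt{\pi_\ell}\,\bar y_\ell$ is $\varsigma g_\ell/\sqrt n$, where the $g_\ell\in\mathbb R^p$ are independent standard Gaussian vectors given the inputs. The second event is $\sum_\ell g_\ell\otimes g_\ell\succeq\frac N4I_p$. By (R3) it has probability tending to one, since $p=o(N)$.

On these events, for every $\lambda_1$, all $w_\ell$ lie in $[w/16,w]$, where $w=\max_\ell w_\ell$. Compressing $M_n$ to the signal coordinates and to the noise coordinates gives
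$$\operatorname{Tr}(PM_n)\le2wqt,\qquad\mu_p(M_n)\ge\frac{w\varsigma^2N}{64n}.$$
Since $\hat P^{\rm plug}_{\lambda_1}\preceq M_n/\mu_p(M_n)$,
$$\operatorname{Tr}(P\hat P^{\rm plug}_{\lambda_1})\le\frac{128\,qtn}{\varsigma^2N}\lesssim q\,n^{1+ae-a'(s+br)}=o(q).$$
Hence $L(\hat P^{\rm plug}_{\lambda_1})\ge qt/2\gtrsim n^{(a-a')(s-1)}p^{1-s}$, simultaneously for all $\lambda_1$. Any $\eta\in(0,(a-a')(s-1))$ works.

For case (b), condition the noise on $\|\epsilon\|\le1$. This changes the law of the sample by at most $n\exp(-p^e/2)=o(1)$. ∎

### A.6 Auxiliary Result

**Lemma 5 (Compatible exponents).** If Assumptions 1 and 2 hold and $\mu_j(M)\asymp j^{-s}$, then $br>1$.

*Proof.* By Douglas' factorization lemma, $H=M^{(1-\beta)/2}G$ with $\|G\|_\infty^2\le A$. For $\beta<1$, the range of $G$ can be taken orthogonal to $\ker M$. Substituting in $M=HCH^*$ gives $M^\beta=GCG^*$. Hence $\mu_j(C)\ge\mu_j(M)^\beta/A\gtrsim j^{-s\beta}$.

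Next, project onto the image under $H$ of the first $j$ eigenvectors of $C$. This gives $T_j\le A\mu_{j+1}(C)$, so $\mu_j(C)\gtrsim j^{1-s}$.

Together these give $\mu_j(C)\gtrsim j^{-b}$, and $\operatorname{Tr}(C^r)<\infty$ forces $br>1$. ∎
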